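\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning from Label Proportions Using an ERM Oracle:\\ Optimal Sample Complexity and a Computational Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In learning from label proportions, examples come in bags of size $k$, and only the number of positive labels in each bag is revealed. We determine how many bags are needed by a learner that reaches the hypothesis class only through an ordinary, instance-level empirical risk minimization (ERM) oracle. For VC dimension $d$ and error $\eps$ in the realizable case, the answer is $\Theta(d\log(1/\eps)/\varphi(k\eps))$, where $\varphi(t)=t\log(e/t)$ for $t\le1$ and $\varphi(t)=1$ otherwise. A projected gradient method attains this bound with $O(\log^2(1/\eps))$ oracle calls. With a constant factor fewer bags, every learner needs $(1/\eps)^{\Omega(d)}$ calls. Two consequences follow. For $\eps\le k^{-2}$, an oracle-efficient learner needs only $O(d/\eps)$ examples, as if it saw every label. For $\eps=k^{-1/2}$, it needs a factor $\Omega(\log k)$ more bags than an unrestricted learner.
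\end{abstract}

\section{Introduction}

\subsection{Motivation}

Labels are often released only in aggregate, as in election returns and privacy-preserving advertising reports. Learning from label proportions (LLP) models this situation. Examples $(x_i,y_i)\in\X\times\{0,1\}$ are drawn independently from an unknown distribution $P$ and grouped into $n$ bags of size $k$. The learner sees every $x_i$ but, for each bag, only the count
\begin{equation}
\sum_{i\in\text{bag}}y_i .
\end{equation}
It must output a classifier $h$ whose error $\err(h)=P(h(x)\ne y)$ on \emph{individual} examples is small. The benchmark is $\opt=\inf_{f\in\F}\err(f)$, for a class $\F$ of VC dimension at most $d$. The problem is \emph{realizable} if some $f\in\F$ has zero error.

One would like to solve LLP with the training routine that already exists for $\F$. The standard abstraction of such a routine is an ERM oracle, which minimizes the number of mistakes on individually labeled examples. The known reduction to this oracle \cite{easy} has a guarantee of $\widetilde O(k^2d/\eps)$ bags in the realizable case \cite{li}. Better guarantees, of order $\widetilde O(d/\eps)$ bags, come from minimizing a bag-level loss or running a tournament over $\F$ \cite{li,busa,apple}. The oracle provides neither operation. Even these guarantees are a factor $k$ above the $d/(k\eps)$ bags that would suffice if all labels were visible.

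Li et al.\ \cite{li} leave the dependence on $k$ open. We settle it for oracle-efficient learners, and we decide whether efficiency has a statistical price.

\subsection{Our Contributions}

Put $\varphi(t)=t\log(e/t)$ for $0\le t\le1$ and $\varphi(t)=1$ for $t\ge1$. We prove that the realizable sample complexity of oracle-efficient LLP, at constant confidence, is
\begin{equation}\label{eq:main}
n=\Theta\left(\frac{d\log(1/\eps)}{\varphi(k\eps)}\right)
=\begin{cases}
\Theta\big(d\log(1/\eps)\big), & \eps\ge1/k,\\[3pt]
\Theta\Big(\dfrac{d\log k}{k\eps\log(e/(k\eps))}\Big), & k^{-2}<\eps<1/k,\\[9pt]
\Theta\big(d/(k\eps)\big), & \eps\le k^{-2}.
\end{cases}
\end{equation}
The formula holds for every budget of oracle calls between $C\log^2(1/\eps)$ and $(1/\eps)^{cd}$. The lower bound assumes that $d$ exceeds an absolute constant and that $k$ is at most doubly exponential in $d$.

For the upper bound (Theorem~\ref{thm:upper}), we view the counts as linear measurements of the hidden label vector. An ERM call is a Euclidean projection onto the labelings that $\F$ can produce. We alternate such projections with clipped gradient steps, and each round halves our bound on the number of wrong labels. The method tolerates arbitrary label noise of rate $c\eps$. Given any bound $L\ge\opt$ and $n\ge\widetilde\Omega(d)$ bags, a variant has excess error
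\[
\widetilde O\Big(\sqrt{L(L+1/k)\,d/n}+d/(nk)\Big)
\]
(Theorem~\ref{thm:agn}). We do not prove a matching lower bound for this agnostic rate.

The lower bound (Theorem~\ref{thm:lower}) is unconditional and allows unlimited computation between calls. When $k\eps\gg1$, a count carries about $\frac12\log(k\eps)$ nats of information. An exchange argument shows that, in effect, only $O(1)$ of them help to steer the oracle. As a result, at $\eps=k^{-1/2}$ an unrestricted learner needs $O(d)$ bags and an oracle-efficient one needs $\Theta(d\log k)$ (Corollary~\ref{cor:gap}).

\subsection{Related Work}

Distribution-free guarantees for LLP fall into two groups. The first replaces the missing labels by debiased surrogates. EasyLLP \cite{easy} does so with one weighted ERM call, and Li et al.\ \cite{li} bound its excess error by $\widetilde O(\sqrt{\opt\cdot k^2d/n}+k^2d/n)$. Applebaum et al.\ \cite{apple} give a centered surrogate whose variance does not grow with $k$, and obtain fast rates from it through a median-of-means tournament.

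The second group fits the proportions directly \cite{yu}. For symmetric classes and $\eps<1/(4k)$, this needs $O(d\log k\log(1/\eps)/\eps)$ bags \cite{li}. Busa-Fekete et al.\ \cite{busa} obtain $\widetilde O(\log|\F|/\eps)$ bags with a centered and clipped bag-level square loss. Their $\Omega(1/\eps)$ lower bound is for a notion of realizability that allows random labels, so it does not conflict with \eqref{eq:main}. Centering and clipping are ideas from these papers, and pairing of bags appears in \cite{scott}. Iterated pseudo-labeling has been used as a heuristic \cite{hav}.

On the computational side, Saket \cite{saket} proves NP-hardness for halfspaces with adversarial bags, whereas our bags are random. In quantitative group testing with random pools, known efficient algorithms miss the information-theoretic bound by a logarithmic factor \cite{feige}. Our gap is of the same kind. It concerns oracle calls, and implies no running-time lower bound for that explicit problem.

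Our proofs use several known techniques. Comparing an exact projection with the true signal is the standard way to analyze projected gradient descent on a nonconvex set; see Blumensath \cite{blum} and Shah and Hegde \cite{shah}. Those analyses require two-sided bounds on the measurement operator. Such bounds fail here at the scales we need, because one hypothesis can put many of its mistakes in one bag. The voting scheme is Hanneke's \cite{hanneke}, building on Simon \cite{simon}; we truncate it and allow training mistakes. Lemma~\ref{lem:half} is a comparison of the type studied by Diaconis and Freedman \cite{df}. One step of the lower bound is a sample compression argument \cite{lw}.

\section{Algorithm and Main Results}

\subsection{Setup}

Logarithms are natural and norms are Euclidean unless marked. The letters $C,c$ denote positive absolute constants that may change from line to line. We assume $d\ge1$ and the usual measurability conditions on $\F$. The function $\varphi$ is nondecreasing and concave, with $\min\{t,1\}\le\varphi(t)\le1$.

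An \emph{ERM oracle} takes finitely many labeled points with nonnegative weights and returns some $f\in\F$ of least weighted error. Its answer depends only on the query.

We pair the bags into $m$ \emph{blocks}, with $m$ even, and write $N=2km$ for the number of examples used. For $v\in\R^N$, let $\bar v$ be the mean of its entries. Let $(Av)_b$ be the sum of $v$ over the first bag of block $b$ minus its sum over the second bag. The counts determine $Ay$ and $\bar y$, where $y\in\{0,1\}^N$ is the hidden label vector. Put
\[
\cS=\{(f(x_1),\dots,f(x_N)):f\in\F\},\qquad \cE=\{y-z:z\in\cS\}\subseteq\{0,\pm1\}^N.
\]
For $u\in\cE$, the quantity $\|u\|^2$ is the number of training mistakes of the corresponding hypothesis.

We use three standard facts.
\begin{itemize}
\item[(F1)] \emph{Sauer's lemma and Haussler's packing bound} \cite{haussler}. If $N\ge d$, then $|\cE|\le(eN/d)^d$. For $0<r\le N$, a subset of $\cE$ whose pairwise squared distances exceed $r$ has at most $(CN/r)^d$ elements.
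\item[(F2)] \emph{Relative deviations} \cite[Section 5.1]{bbl}. Let $\mathrm{mist}(f)$ count the mistakes of $f$ on $M$ independent examples, and let $\lambda=d\log(2+M/d)+\log(2/\delta)$. With probability at least $1-\delta$, every $f\in\F$ satisfies
\[
|M\,\err(f)-\mathrm{mist}(f)|\le C\Big(\sqrt{\lambda\min\{M\,\err(f),\mathrm{mist}(f)\}}+\lambda\Big).
\]
\item[(F3)] \emph{Dudley's bound with convex concentration} \cite{blm}. Let $\mathcal T\ni0$ be a finite set of vectors of norm at most $R$, with covering numbers $\mathcal N(\rho)$, and let $\xi$ be a vector of independent signs. With probability at least $1-e^{-x}$,
\[
\max_{a\in\mathcal T}\ip{\xi}{a}\le C\int_0^R\sqrt{\log\mathcal N(\rho)}\,d\rho+CR\sqrt x .
\]
\end{itemize}

\subsection{Algorithm}

Algorithm~\ref{alg} looks for a hypothesis with at most $s$ training mistakes. Each round consists of a gradient update and a projection. The final learner runs the algorithm on a few overlapping sets of blocks and takes a vote.

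\begin{algorithm}[h]
\caption{\textsc{Decode}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Inputs:} $m$ blocks and a target $s\in[1,N]$
\State $f_0\gets$ any answer of the oracle; \ $T\gets\lceil\log_2(N/s)\rceil$
\For{$j=0,\dots,T-1$}
\State $z_j\gets(f_j(x_i))_{i\le N}$; \ $s_j\gets N/2^j$
\State $w_j\gets$ the update \eqref{eq:step} of $z_j$, at scale $s_j$ with $\kappa=12$
\State $f_{j+1}\gets$ a minimizer of $\sum_i(f(x_i)-w_{j,i})^2$ over $f\in\F$
\EndFor
\State \textbf{Output:} $f_T$
\end{algorithmic}
\end{algorithm}

\subsection{Gradient Update}

Given a scale $s$ and a multiplier $\kappa\ge1$, let $\psi$ clip each coordinate to $[-\tau,\tau]$, where
\[
\tau=\kappa\big\lceil\sqrt{1+s/m}\,\big\rceil .
\]
The update of a labeling $z$ is
\begin{equation}\label{eq:step}
w=z+A^T\psi(Ay-Az)+(\bar y-\bar z)\mathbf 1 .
\end{equation}
The middle term is a gradient step on a Huber loss of the block residuals. The last term restores the constant direction, which $A$ annihilates. With $v=y-z$, the error of $w$ in a direction $u$ is
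\begin{equation}\label{eq:B}
\ip{u}{w-y}=B(u,v):=\ip{Au}{\psi(Av)}+N\bar u\bar v-\ip uv .
\end{equation}

\subsection{Projection Step}

Give $x_i$ the label $\mathbf 1\{w_i>1/2\}$ and the weight $|2w_i-1|$. The weighted error of $f$ then differs from $\sum_i(f(x_i)-w_i)^2$ by a constant, so the projection is one oracle call. The weights are multiples of $1/N$ of size $O(\tau)$. An unweighted oracle therefore also suffices, after polynomially many repetitions of the points.

Let $u\in\cE$ be the error vector of the projection, and let $u^*\in\cE$ be arbitrary. Then $\|u+(w-y)\|^2\le\|u^*+(w-y)\|^2$. Expanding and using \eqref{eq:B} gives
\begin{equation}\label{eq:basic}
\|u\|^2\le\|u^*\|^2+2|B(u,v)|+2|B(u^*,v)| .
\end{equation}

\subsection{Voting Step}

Let $\ell=\lceil\log_4\log(1/\eps)\rceil$. Discard bags so that $m$ is a multiple of $2\cdot4^\ell$, and set $s=c_0\eps N$ for a small absolute constant $c_0$.

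Build a ternary tree of depth $\ell$ whose nodes are pairs $(I,J)$ of disjoint sets of blocks. At the root, $I$ contains all blocks and $J$ is empty. An internal node splits $I$ into four equal parts $I_0,\dots,I_3$. For $i=1,2,3$, its $i$th child is
\[
\big(I_0,\ J\cup(I_1\cup I_2\cup I_3)\setminus I_i\big).
\]
Each leaf runs \textsc{Decode} on $I\cup J$ with target $s$. The learner outputs the majority vote of the $3^\ell$ leaf hypotheses. Every leaf uses at least half of the blocks, and the total number of oracle calls is $O(3^\ell\log(1/\eps))=O(\log^2(1/\eps))$.

\subsection{Analysis}

The following condition takes the place of a restricted isometry property.

\begin{definition}
The sample is \emph{regular at scale $s$} if, with $\kappa=12$,
\[
|B(u,v)|\le\tfrac1{16}\max\{s,\|u\|^2\}\qquad\text{for all }u,v\in\cE\text{ with }\|v\|^2\le s .
\]
\end{definition}

\begin{lemma}\label{lem:conv}
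Suppose that the sample is regular at the scales $s_0,\dots,s_{T-1}$ and that some $u^*\in\cE$ has $\|u^*\|^2\le s/4$. Then the output of \textsc{Decode} has at most $s$ training mistakes.
\end{lemma}

\begin{proof}
We show by induction that $f_j$ has at most $s_j$ mistakes. This is trivial for $j=0$. For $j<T$ we have $s_j\ge s$, so by \eqref{eq:basic} the error vector $u$ of $f_{j+1}$ satisfies
\[
\|u\|^2\le\tfrac14s_j+\tfrac18\max\{s_j,\|u\|^2\}+\tfrac18s_j .
\]
This forces $\|u\|^2\le s_j/2$. Finally, $N/2^T\le s$.
\end{proof}

To prove regularity, we condition on the unordered sample. The set $\cE$ is then fixed, and its coordinates are placed in the bags by a uniformly random permutation. The probabilities in the next three lemmas refer to this permutation.

\begin{lemma}\label{lem:half}
Randomly permute a word of even length $N$ over at most nine symbols, and let $\pi$ be its empirical distribution. The law of any fixed $N/2$ positions has density at most $C$ with respect to $\pi^{\otimes N/2}$.
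\end{lemma}

\begin{proof}
The permuted word has the law $\pi^{\otimes N}$ conditioned on having symbol counts $N\pi$. At a half-word with counts $a$, the density is therefore
\[
\Pr[\mathrm{Mult}(N/2,\pi)=N\pi-a]\ \big/\ \Pr[\mathrm{Mult}(N,\pi)=N\pi].
\]
In terms of Poisson probabilities, $\Pr[\mathrm{Mult}(M,\pi)=b]=\prod_j\mathrm{Poi}_{M\pi_j}(b_j)/\mathrm{Poi}_M(M)$, where the product runs over the symbols that occur. We have $\mathrm{Poi}_\lambda(i)\le C/\sqrt\lambda$ for all $i$, and $\mathrm{Poi}_i(i)\ge c/\sqrt i$ for integers $i\ge1$. So the density is a product of at most ten bounded ratios.
\end{proof}

\begin{lemma}\label{lem:pair}
Fix $u,v\in\{0,\pm1\}^N$ before the permutation, with $\|v\|^2\le s$, and put $t=\max\{s,\|u\|^2\}$.
\begin{itemize}
\item[(a)] For $\kappa\ge1$ and $0<x\le\min\{t,m\}$, with probability at least $1-Ce^{-x}$,
\[
|B(u,v)|\le3e^{-\kappa/2}t+6\tau\sqrt{tx}.
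\]
\item[(b)] For $\kappa=12$, with probability at least $1-Ce^{-cm\varphi(s/m)}$, we have $|B(u,v)|\le t/32$.
\end{itemize}
\end{lemma}

\begin{proof}
Split the blocks into two halves. By Lemma~\ref{lem:half}, we may bound the probability of an event in one half as if the pairs $(u_i,v_i)$ were drawn independently from their empirical distribution. This costs a factor $C$. All expectations below refer to this independent model.

(a) Write $U=(Au)_b$ and $V=(Av)_b$. Match the $j$th positions of the two bags of the block. Then $U$ is a sum of $k$ independent symmetric differences, each bounded by $2$, and so is $V$. A direct computation gives
\begin{equation}\label{eq:mom}
\E U^2\le t/m,\qquad \E V^2\le s/m,\qquad m\,\E[UV]=\ip uv-N\bar u\bar v .
\end{equation}
Let $\chi(z)=e^z-1-z$, $\alpha=\sqrt{1+t/m}$ and $\alpha'=\tau/\kappa$. Since $\cosh z\le1+z^2$ for $|z|\le2$,
\[
\E\cosh(U/\alpha)\le\exp(\E U^2/\alpha^2)\le1+2\E U^2/\alpha^2 .
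\]
We also have $\chi(|z|)\le2(\cosh z-1)$. The same reasoning applies to $V$ and $\alpha'$, so
\begin{equation}\label{eq:chi}
\E\chi(|U|/\alpha)\le\frac{4t}{m\alpha^2},\qquad \E\chi(|V|/\alpha')\le\frac{4s}{m\alpha'^2}.
\end{equation}

We first bound the bias caused by clipping. The function $e^{-z}\chi(z)$ increases on $z\ge0$, so $(z-\kappa)_+^2\le2\chi((z-\kappa)_+)\le2e^{-\kappa}\chi(z)$ there. By \eqref{eq:chi}, $\E(V-\psi(V))^2\le8e^{-\kappa}s/m$. Put $Y=U\psi(V)$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:bias}
m\,|\E Y-\E[UV]|\le3e^{-\kappa/2}t .
\end{equation}

Next, $|Y|\le\tau|U|$, and $\chi(\theta z)\le\theta^2\chi(z)$ for $z\ge0$ and $0\le\theta\le1$. Hence, for $|\lambda|\le1/(\tau\alpha)$,
\[
\log\E e^{\lambda(Y-\E Y)}\le\E\chi(|\lambda Y|)\le4\lambda^2\tau^2t/m .
\]
The values $\lambda=\pm\sqrt{x/t}/(2\tau)$ are allowed because $x\le\min\{t,m\}$. They show that the sum of $Y-\E Y$ over $m/2$ blocks exceeds $3\tau\sqrt{tx}$ in absolute value with probability at most $2e^{-x}$. Add the two halves and use \eqref{eq:mom} and \eqref{eq:bias}.

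(b) Let $c_1\le1/64$ be a small constant. Suppose first that $t>c_1m$. Then $\tau^2\le Ct/m$. Part (a) with $x=cm$ gives the claim, since $3e^{-6}<1/64$ and $\varphi\le1$.

Now let $t\le c_1m$. Then $\tau=24$ and $N|\bar u\bar v|\le t^2/N\le t/64$. Let $K_b$ count the positions of block $b$ at which $u$ or $v$ is nonzero. The contribution of this block to $\ip{Au}{\psi(Av)}-\ip uv$ vanishes if $K_b\le1$, and is always at most $25K_b$ in absolute value. So it suffices that $\sum_bK_b\mathbf 1\{K_b\ge2\}\le t/3200$ in each half.

The variable $K_b$ is binomial with mean at most $\mu=2t/m\le1$. With $e^\lambda=\mu^{-1/2}$,
\[
\E e^{\lambda K_b\mathbf 1\{K_b\ge2\}}\le1+\sum_{j\ge2}\frac{(\mu e^\lambda)^j}{j!}\le1+\mu .
\]
A half therefore fails with probability at most $C\exp\big(t-\frac t{6400}\log\frac m{2t}\big)$. For small $c_1$, this is at most $Ce^{-ct\log(em/t)}$. Finally, $t\log(em/t)=m\varphi(t/m)\ge m\varphi(s/m)$.
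\end{proof}

\begin{lemma}\label{lem:reg}
There is an absolute constant $C_1$ with the following property. If $1\le s\le N$ and
\begin{equation}\label{eq:cond}
m\varphi(s/m)\ge C_1d\log(eN/s),
\end{equation}
then, with probability at least $1-e^{-cm\varphi(s/m)}$, the sample is regular at all of the scales $s_0,\dots,s_{T-1}$.
\end{lemma}

\begin{proof}
The left side of \eqref{eq:cond} is nondecreasing in $s$ and the right side is decreasing. Also $T\le2\log(eN/s)$. By a union bound, it suffices to prove regularity at a single scale $s$ that satisfies \eqref{eq:cond}.

\emph{Case $s\le m$.} The left side of \eqref{eq:cond} equals $s\log(em/s)$. It lies between $s$ and $s\log(eN/s)$, so $s\ge C_1d$. By (F1),
\[
\log|\cE|\le d\log(eN/s)+d\log(s/d)\le\frac{1+\log C_1}{C_1}\,m\varphi(s/m).
\]
For large $C_1$, Lemma~\ref{lem:pair}(b) and a union bound over pairs finish this case.

\emph{Case $s>m$.} Here $12\sqrt{s/m}\le\tau\le34\sqrt{s/m}$. A union bound over $\cE$ would cost $d\log k$, so we use a net. Let $\eta=10^{-4}$. We choose small constants $\beta$ and then $\gamma$ below, and $C_1$ last. Put $r=\gamma s$.

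Before permuting, scan $\cE$ in order of increasing norm, and keep a vector if its squared distance from every kept vector exceeds $r$. Call the result $\cE_0$. Every $u\in\cE$ has some $u_0\in\cE_0$ with $\|u-u_0\|^2\le r$ and $\|u_0\|\le\|u\|$. By (F1) and \eqref{eq:cond}, both $\log|\cE_0|$ and $d\log(eN/r)$ are arbitrarily small multiples of $m$ once $C_1$ is large. We claim that the following hold with probability at least $1-e^{-cm}$.
\begin{itemize}
\item[(i)] $|B(u_0,v_0)|\le\max\{s,\|u_0\|^2\}/32$ for all $u_0,v_0\in\cE_0$ with $\|v_0\|^2\le s$.
\item[(ii)] $\|Ag\|_1\le C_2\sqrt{rm}$ for all $g\in\cE-\cE$ with $\|g\|^2\le r$, where $C_2$ does not depend on $\beta$ or $\gamma$.
\item[(iii)] $\ip\theta{Au_0}\le\eta\|u_0\|\sqrt m$ for all $u_0\in\cE_0$ and all $\theta\in\{0,\pm1\}^m$ with at most $\beta m$ nonzero entries.
\end{itemize}

Item (i) follows from Lemma~\ref{lem:pair}(b). For the other two, swap each matched pair of positions independently with probability $1/2$. This preserves the law of the permutation. For fixed $\theta\in\{0,\pm1\}^m$, it makes $\ip\theta{Ag}$ a Rademacher sum whose coefficient vector is linear in $g$ and has norm at most $\sqrt2\|g\|$.

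By (F1), $\cE-\cE$ has covering numbers at most $(CN/\rho^2)^{2d}$ at radius $\rho\le\sqrt N$. Apply (F3) with $x=2m$. The maximum of $\ip\theta{Ag}$ over the vectors $g$ in (ii) is at most $C\sqrt{rd\log(eN/r)}+C\sqrt{rm}$. A union bound over $\theta\in\{\pm1\}^m$ proves (ii).

By Hoeffding's inequality, each inequality in (iii) fails with probability at most $e^{-\eta^2m/4}$. There are at most $|\cE_0|(2e/\beta)^{\beta m}$ of them. This proves (iii) for small $\beta$.

Now take $u,v\in\cE$ with $\|v\|^2\le s$. Let $u_0,v_0$ be their net points and put $t=\max\{s,\|u\|^2\}$. The vector $\Delta=\psi(Av)-\psi(Av_0)$ has $\|\Delta\|_\infty\le2\tau$. Clipping is $1$-Lipschitz, so for small $\gamma$ item (ii) gives
\[
\|\Delta\|_1\le C_2\sqrt{\gamma sm}\le2\tau\lfloor\beta m\rfloor .
\]
Thus $\pm\Delta/(2\tau)$ lie in the convex hull of the vectors $\theta$ in (iii), and $|\ip{Au_0}\Delta|\le2\tau\eta\|u_0\|\sqrt m\le68\eta t$. By (ii) again,
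\[
|\ip{A(u-u_0)}{\psi(Av)}|\le\tau C_2\sqrt{rm}\le34C_2\sqrt\gamma\,t .
\]
The vectors $u-u_0$ and $v-v_0$ have entries in $\{0,\pm1\}$, so their $\ell_1$ norms are at most $r$. Hence $\ip uv$ and $N\bar u\bar v$ each change by at most $2r$ on passing to the net points. Together with (i), this gives
\[
|B(u,v)|\le\big(\tfrac1{32}+68\eta+34C_2\sqrt\gamma+4\gamma\big)t\le t/16
\]
for small $\gamma$.
\end{proof}

We can now prove the upper bound in \eqref{eq:main}.

\begin{theorem}\label{thm:upper}
Let $k,d\ge1$, $0<\eps\le1/16$ and $0<\delta\le1/3$. Suppose that $\opt\le c\eps$ and
\begin{equation}\label{eq:n}
n\ge C\left(\frac{d\log(1/\eps)}{\varphi(k\eps)}+\frac{\log(1/\delta)}{\min\{1,k\eps\}}\right).
\end{equation}
Then the voting learner has error at most $\eps$ with probability at least $1-\delta$. It makes $O(\log^2(1/\eps))$ oracle calls, with $O(nk)$ arithmetic operations and hypothesis evaluations per call.
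\end{theorem}

\begin{proof}
Since $4^\ell\le4\log(1/\eps)$, we retain $m\ge n/4$ blocks. Condition \eqref{eq:n} implies
\begin{equation}\label{eq:two}
m\varphi(k\eps)\ge C'\big(d\log(1/\eps)+\log(1/\delta)\big),\qquad \eps N\ge C'\big(d+\log(1/\delta)\big),
\end{equation}
where $C'$ can be made as large as we wish after $c_0$ is fixed. The second inequality uses $\varphi(k\eps)\le2k\eps\log(1/\eps)$.

\emph{Training mistakes.} Choose $f^*\in\F$ with $\err(f^*)\le c_0\eps/8$. By the Chernoff bound, it makes at most $s/4$ mistakes on the whole sample, except with probability $e^{-s/24}$. A leaf has $m'\in[m/2,m]$ blocks, and
\[
m'\varphi(s/m')\ge\tfrac m2\,\varphi(2c_0k\eps)\ge c_0m\varphi(k\eps).
\]
By \eqref{eq:two}, Lemmas~\ref{lem:conv} and~\ref{lem:reg} apply to all $3^\ell$ leaves. So, with probability at least $1-\delta/2$, every leaf hypothesis makes at most $s$ mistakes on its own blocks.

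\emph{A localized form of (F2).} Fix a set $\Omega\subseteq\X\times\{0,1\}$ with $P(\Omega)=\rho$. With probability at least $1-\delta'$ over $M$ independent examples, every $f\in\F$ with at most $s$ mistakes satisfies
\begin{equation}\label{eq:loc}
M\,P(\Omega\cap\{f(x)\ne y\})\le C\big(s+d\log(2+M\rho/d)+\log(2/\delta')\big).
\end{equation}
This is trivial if $M\rho\le C\log(2/\delta')$. Otherwise, between $M\rho/2$ and $2M\rho$ examples fall in $\Omega$, except with probability $\delta'/2$, and we apply (F2) to $P$ conditioned on $\Omega$.

\emph{The vote.} The vote of a node is the majority of all leaves below it. Let $a_j$ be $N/4^j$ times the largest error of a vote at depth $j$, and put $G=s+d+\log(1/\delta)$. At depth $j$ we apply \eqref{eq:loc} at most $3^{j+1}$ times, with $\delta'=6^{-j}\delta/24$. The total failure probability is at most $\delta/4$.

At a leaf $(I,J)$, apply \eqref{eq:loc} to the examples in $I$, with $\Omega$ the whole space. This gives
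\[
a_\ell\le C\big(G+\ell+d\log(2+N/d)\big).
\]

Now consider an internal node at depth $j$, and let $\Omega_i$ be the error set of the vote of its $i$th child. This set is independent of the $N/4^{j+1}$ examples in $I_i$. Every leaf hypothesis $f$ below the other two children was trained on a superset of $I_i$, so it makes at most $s$ mistakes there. By \eqref{eq:loc},
\[
\frac N{4^{j+1}}\,P(\Omega_i\cap\{f(x)\ne y\})\le C\big(G+j+d\log(2+a_{j+1}/d)\big).
\]
If the vote of the node errs at a point, then the vote of some child $i$ errs there, and so do at least a quarter of the leaves below the other two children. Hence the error of the node is at most $12$ times the largest of the probabilities just bounded. It follows that
\[
a_j\le C\big(G+j+d\log(2+a_{j+1}/d)\big)\le C''(G+j)+a_{j+1}/4
\]
for an absolute constant $C''$. Unrolling the recursion gives $a_0\le C(G+4^{-\ell}d\log(2+N/d))$.

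Finally, $d\log(2+N/d)\le d\log(3N/s)+s$ and $4^\ell\ge\log(1/\eps)$. Therefore
\[
a_0\le C\big(c_0\eps N+d\log(3/c_0)+\log(1/\delta)\big),
\]
with $C$ independent of $c_0$. Choose $c_0$ small and then $C'$ large. The error $a_0/N$ of the learner is then at most $\eps$.
\end{proof}

For larger amounts of noise, one extra round with a wider clipping window makes the bias negligible.

\begin{theorem}\label{thm:agn}
Let $\delta\le1/3$, $\Lambda=d\log(enk)+\log(1/\delta)$ and $\Gamma=\lceil2\log(enk)\rceil^2\Lambda$. Suppose that $n\ge C\Gamma$ and that a number $L\ge\opt$ is given. With $O(\log(nk))$ oracle calls one can find $\widehat f\in\F$ such that, with probability at least $1-\delta$,
\[
\err(\widehat f)\le\opt+C\left(\sqrt{\frac{L(L+1/k)\Gamma}n}+\frac\Gamma{nk}\right).
\]
\end{theorem}

\begin{proof}
Discard at most three bags to form the blocks. Let $s=\min\{N,C_3(LN+\Gamma)\}$ for a large constant $C_3$. We may assume $m\ge C_3\Gamma$, and then $s\ge C_3\Gamma$ as well. Run \textsc{Decode} with target $s$. Then perform one more update, at scale $s$ with $\kappa=\lceil2\log(enk)\rceil$, and let $\widehat f$ be its projection.

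Fix $f^*$ with $\err(f^*)\le\opt+1/N$, and let $u^*$ be its error vector. If $s<N$, then (F2) gives $\|u^*\|^2\le s/4$. By Lemmas~\ref{lem:conv} and~\ref{lem:reg}, the error vector $v$ of the output of \textsc{Decode} then has $\|v\|^2\le s$. If $s=N$, then $\|u^*\|^2,\|v\|^2\le s$ holds trivially.

Apply Lemma~\ref{lem:pair}(a) with $x=C\Lambda$, and take a union bound over pairs in $\cE$. The bias term is at most $3$. Let $u$ be the error vector of $\widehat f$ and put $t=\max\{s,\|u\|^2\}$. Then \eqref{eq:basic} gives
\[
\|u\|^2\le\|u^*\|^2+C\tau\sqrt{t\Lambda}.
\]
Since $\tau^2\Lambda\le4\Gamma(1+s/m)\le8s/C_3$, this forces $t\le2s$ when $C_3$ is large. Applying (F2) to $\widehat f$ and $f^*$, we get
\[
N\big(\err(\widehat f)-\opt\big)\le C\tau\sqrt{s\Lambda}\le C\sqrt\Gamma\Big(\sqrt s+\frac s{\sqrt m}\Big)\le C\Big(\sqrt{LN\Gamma}+LN\sqrt{\Gamma/m}+\Gamma\Big).
\]
Divide by $N$. Each of the three events used can be given failure probability at most $\delta/3$.
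\end{proof}

\section{Models and Lower Bounds}

In this section the learner knows $d$, $k$, $\eps$, a finite domain $\X$ and the distribution of $x$. It learns about $\F$ only from the bags and the oracle. It may be randomized, may query any weighted labeled subset of $\X$, and receives each answer as a full truth table. It may compute without limit and output any classifier.

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $d_0$ with the following property. Let $d\ge d_0$, $\eps\le1/16$ and $1\le k\le\exp(2^{d/2})$. Suppose that a learner uses
\[
n\le\frac{c\,d\log(1/\eps)}{\varphi(k\eps)}\ \text{ bags}\qquad\text{and}\qquad Q\le(1/\eps)^{cd}\ \text{ oracle calls}.
\]
Then there are a class of VC dimension at most $d$, an ERM oracle for it, and a realizable distribution on which the learner attains error at most $\eps$ with probability less than $1/3$.
\end{theorem}

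\begin{proof}
\emph{The model.} Put $p=4\eps$ and $M=\lfloor p^{-d/4}\rfloor$. Then $p\le1/4$ and $p^2\le\eps$, so $\log M\ge\frac d9\log(1/\eps)$. For small $c$ we have $Q\le M^{1/16}$ and $n\le d/\eps$.

Let $x$ be uniform on a set $\X$ of size $\lceil20(dk/\eps)^2\rceil$. Let $\mu$ be the law on $\{0,1\}^\X$ with independent Bernoulli$(p)$ entries. Draw $f_1,\dots,f_M$ independently from $\mu$ to form $\F$, and label the examples by $f_M$. A query amounts to maximizing a linear function $\ip qf$ over $f\in\F$, for some $q\in\R^\X$. The oracle returns the maximizer of least index.

On a fixed set of $d$ points, at least $2^{d-1}$ patterns contain $d/2$ or more ones. Each has probability at most $p^{d/2}$ under $\mu$, and shattering requires distinct functions to realize them. So some set of $d$ points is shattered with probability at most
\[
|\X|^d(Mp^{d/2})^{2^{d-1}}\le\big(|\X|\,p^{2^{d-3}}\big)^d\le1/20 .
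\]
The last step uses $|\X|\le21d^2k^2p^{-4}$, the bound on $k$, and $d\ge d_0$.

The $nk$ sampled points are distinct except with probability $1/20$. From now on we condition on distinct sample points.

\emph{An exchange inequality.} Let $\nu$ be the law of $f_M$ given the counts $\sigma_1,\dots,\sigma_n$. It is $\mu$ conditioned on the sum in each bag. Split each bag into parts of sizes $k_1=\lfloor k/2\rfloor$ and $k_2=\lceil k/2\rceil$. Let $\omega_i$ be the largest point probability of $\mathrm{Bin}(k_i,p)$, let $\pi$ be the probability mass function of $\mathrm{Bin}(k,p)$, and put
\[
W=\sum_{b=1}^n\log\frac{\omega_1\omega_2}{\pi(\sigma_b)^2}.
\]
We claim that every open halfspace $H\subseteq\R^\X$ satisfies
\begin{equation}\label{eq:exch}
\nu(H)^2\le2e^W\mu(H).
\end{equation}

Draw $g,g'$ independently from $\nu$. Exchange their values on the second part of every bag, and call the results $h,h'$. Since $h+h'=g+g'$, if both $g$ and $g'$ lie in $H$, then at least one of $h,h'$ does. The vectors $h$ and $h'$ have the same law, so $\nu(H)^2\le2\Pr[h\in H]$.

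Under the law of $h$, all parts of all bags are independent, and the unsampled entries follow $\mu$ independently of them. At a pattern with $a$ ones, the first part of bag $b$ has density
\[
\Pr[\mathrm{Bin}(k_2,p)=\sigma_b-a]/\pi(\sigma_b)\le\omega_2/\pi(\sigma_b)
\]
with respect to $\mu$. Likewise, the second part has density at most $\omega_1/\pi(\sigma_b)$. So $h$ has density at most $e^W$, which proves \eqref{eq:exch}.

\emph{The size of $W$.} Each term of $W$ is nonnegative, because a convolution satisfies $\pi\le\min\{\omega_1,\omega_2\}$. Each term has mean $2\,\mathrm{Ent}(\pi)+\log(\omega_1\omega_2)$, where $\mathrm{Ent}$ is Shannon entropy. Put $\lambda=kp$.

If $\lambda\le1$, comparison with the geometric law of mean $\lambda$ gives
\[
\mathrm{Ent}(\pi)\le\log(1+\lambda)+\lambda\log(1+1/\lambda)\le2\varphi(\lambda).
\]
If $\lambda>1$, then $\mathrm{Ent}(\pi)\le\frac12\log(C\lambda)$ and $\omega_1,\omega_2\le C/\sqrt\lambda$. The logarithms of $\lambda$ cancel, and the mean is at most $C$. In both cases,
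\[
\E W\le Cn\varphi(kp)\le4Cn\varphi(k\eps)\le\tfrac1{80}\log M
\]
for small $c$. By Markov's inequality, $e^W\le M^{1/4}$ except with probability $1/20$.

\emph{Removing the target.} Consider a second run with the same bags and the same coins, in which the oracle uses only $f_1,\dots,f_{M-1}$. We may assume that it makes exactly $Q$ queries. Call them $q_1,\dots,q_Q$, call the answers $f_{i_1},\dots,f_{i_Q}$, and put
\[
H_j=\{f:\ip{q_j}f>\ip{q_j}{f_{i_j}}\}.
\]
The two runs coincide unless $f_M$ lies in some $H_j$.

None of $f_1,\dots,f_{M-1}$ lies in any $H_j$, and we use this to bound $\mu(H_j)$. Fix the bags, the coins and a candidate index sequence $(i_1,\dots,i_Q)$. Feeding $f_{i_1},\dots,f_{i_Q}$ to the learner determines all the halfspaces. At least $M-1-Q$ other functions among $f_1,\dots,f_{M-1}$ remain independent draws from $\mu$. A union bound over the index sequences and over $j$ gives
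\[
\Pr\Big[\max_j\mu(H_j)>M^{-1/2}\Big]\le QM^Q\exp\big(-M^{-1/2}(M-1-Q)\big)\le1/20 ,
\]
since $M$ is large when $d\ge d_0$.

Given the bags, the coins and $f_1,\dots,f_{M-1}$, the target $f_M$ still has law $\nu$. Outside the exceptional events above, \eqref{eq:exch} shows that the two runs differ with probability at most
\[
Q\sqrt{2M^{1/4}M^{-1/2}}\le\sqrt2\,M^{-1/16}\le1/20 .
\]

\emph{Conclusion.} The output of the second run is independent of the values of $f_M$ on the unsampled points. There are at least $|\X|/2$ such points. Given the output, each is misclassified independently with probability at least $p=4\eps$. By the Chernoff bound, this output has error at most $\eps$ with probability at most $e^{-\eps|\X|/4}\le1/20$.

Adding the five probabilities, the learner succeeds on the random instance with probability at most $1/4$. The VC dimension is at most $d$ with probability at least $19/20$. So on some class of VC dimension at most $d$, the learner succeeds with probability at most $5/19<1/3$.
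\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together prove \eqref{eq:main}. To see that the limit on oracle calls matters, we compare \eqref{eq:main} with an elementary bound for exhaustive search.

\begin{corollary}\label{cor:gap}
Let $k$ and $d$ exceed absolute constants, with $k\le\exp(2^{d/2})$, and let $\eps=k^{-1/2}$. Consider realizable learning with success probability $2/3$. With unlimited oracle calls, $16d$ bags suffice for every class of VC dimension at most $d$. With any budget between $C\log^2k$ and $k^{cd}$ calls, the worst-case sample complexity is $\Theta(d\log k)$ bags.
\end{corollary}

\begin{proof}
The second claim is a case of \eqref{eq:main}. For the first, let $N=16dk$. Query every labeling of the sample to list $\cS$, and output any hypothesis that reproduces all the counts.

Condition on the unordered sample, and fix $u\in\cE$ with $\|u\|^2\ge\eps N/4$. Draw $k$ entries independently from the empirical distribution of $u$, and let $K$ be the number of nonzero ones. Given $K$, their sum vanishes with probability at most $\binom K{\lfloor K/2\rfloor}2^{-K}\le(K+1)^{-1/2}$. By Jensen's inequality, the unconditional probability is at most $(k\eps/4)^{-1/2}=2k^{-1/4}$.

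Apply Lemma~\ref{lem:half} to the first $8d$ bags, and then (F1). Some such $u$ sums to zero in every bag with probability at most $C(16ek)^d(2k^{-1/4})^{8d}\le1/6$. Otherwise the output has fewer than $\eps N/4$ training mistakes. By (F2), except with probability $1/6$, its error is then at most $\eps/2+C(\log k)/k\le\eps$.
\end{proof}

\end{document}
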